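\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Parameter-free Gradient Clipping under\\ $(L_0,L_1)$-smoothness and Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient clipping protects against curvature that grows with the gradient and against heavy-tailed noise, but its threshold and stepsize must be tuned. Takezawa et al.\ removed this tuning for convex $(L_0,L_1)$-smooth problems, obtaining an $\mathcal{O}(1/\sqrt T)$ rate from exact gradients and exact loss values. The faster parameter-free methods found since also assume exact gradients. We give a method that uses only stochastic gradients, whose noise has a finite moment of order $\alpha\in(1,2]$. After $\tilde{\mathcal{O}}(1+L_1R)$ queries, it attains the rate $L_0R^2/T^2+\sigma R/T^{1-1/\alpha}$ with high probability, where $R$ is the initial distance and $\sigma$ is the noise level. The overhead does not depend on $T$ and is polylogarithmic in $\log R$ and the inverse failure probability. For symmetric or log-concave noise, the method knows none of $L_0$, $L_1$, $R$, $\sigma$, $\alpha$, and the minimum loss. For general noise, a bound on either the noise or the distance suffices, and some such information is necessary. Given a distance bound and a fixed confidence level, the complexity is minimax optimal except for one logarithm in the $L_1R$ term.
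\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}
\min_{x\in\mathbb{R}^d} f(x),
\end{equation}
where $f$ is convex and differentiable and has a minimizer $x^\star$. We write $f^\star=f(x^\star)$ and $R=\|x_0-x^\star\|$, where $x_0$ is the initial point. Gradient clipping has two standard justifications. It handles $(L_0,L_1)$-smooth losses, whose curvature grows with the gradient norm \cite{zhang20a}, and it handles heavy-tailed gradient noise \cite{zhang20b}. In both cases, the threshold and stepsize prescribed by the theory depend on constants that the user does not know.

Takezawa et al.\ \cite{takezawa} addressed the first case with Inexact Polyak Stepsize. It needs only a lower bound on $f^\star$ and converges at an $\mathcal{O}(1/\sqrt T)$ rate whose leading term is free of the global smoothness constant. Two lines of work have followed. One gives faster parameter-free methods for exact gradients \cite{borodich,okazaki,longtails}. The other gives guarantees for stochastic gradients \cite{gaash,elkadi,everest4}, with methods that, to our knowledge, are tuned using problem constants.

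The two lines are hard to combine. With noise, a method cannot test whether a step decreased the loss. A large sample may be an outlier or may reflect a large true gradient. The initial gradient may also be exponentially large in $L_1R$, which stalls stepsizes that accumulate past gradient norms. \textit{Can one method adapt to both smoothness constants, the noise, and the distance, and still converge at nearly the optimal rate?}

We show that it can. First, we analyze \textbf{Rank Clipping}, which clips each sample at the $k$-th largest norm seen so far, and show that it imitates an ideally tuned threshold. Given a bound on $R$, this leads to an accelerated method that adapts to $L_0$, $L_1$, the noise level, and the tail index. Then we remove the bound on $R$ with a test that detects a radius that is too small. For symmetric or log-concave noise, the test is a vote on signs and needs no noise estimate. Our main result, Theorem~\ref{thm:main}, is to our knowledge the first parameter-free guarantee with near-optimal complexity for stochastic convex $(L_0,L_1)$-smooth optimization.

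\section{Preliminary}
Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences. We use the convention $0/0=0$.

\subsection{Inexact Polyak Stepsize \& $(L_0,L_1)$-smoothness}
\begin{assumption}[$(L_0,L_1)$-smoothness]\label{as:smooth}
For some $L_0>0$ and $L_1\ge0$, whenever $L_1\|x-y\|\le1$,
\[
\|\nabla f(x)-\nabla f(y)\|\le (L_0+L_1\|\nabla f(x)\|)\|x-y\|.
\]
\end{assumption}

The following is the result that we improve.

\begin{theorem}[{\cite[Theorem 5]{takezawa}}]\label{thm:source}
Let Assumption~\ref{as:smooth} hold, let $\nabla f$ be $L$-Lipschitz, and let $l^\star\le f^\star$. The best iterate $x$ of $T$ gradient steps with stepsize $(f(x_t)-l^\star)/(\sqrt T\|\nabla f(x_t)\|^2)$ satisfies
\[
f(x)-f^\star\le \mathcal{O}\left(\frac{L_0R^2+f^\star-l^\star}{\sqrt T}+\frac{LL_1^2R^4}{T}+\frac{LL_1^2(f^\star-l^\star)^2}{L_0^2T}\right).
\]
\end{theorem}

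\subsection{Optimal complexity with exact gradients}
The exact-gradient complexity is known up to a logarithm. The next theorem uses a definition of $(L_0,L_1)$-smoothness that agrees with Assumption~\ref{as:smooth} up to constant factors in $L_0$ and $L_1$.

\begin{theorem}[{\cite[Theorems 3.7 and 4.10]{everest1}}]\label{thm:everest}
Let $\epsilon\le L_0R^2$. If a possibly randomized first-order method reaches accuracy $\epsilon$ with a fixed positive probability within $T$ queries, on every instance in every dimension, then $1+T=\Omega(\sqrt{L_0R^2/\epsilon}+L_1R)$. Given $L_0$, $L_1$, and $R$, this accuracy can be reached with $\mathcal{O}(\sqrt{L_0R^2/\epsilon}+(1+L_1R)\log(2+L_1R))$ exact gradients.
\end{theorem}

\subsection{Stochastic gradients \& heavy-tailed noise}
Our methods never observe loss values. They access $f$ only as follows.

\begin{assumption}[Finite $\alpha$-th moment]\label{as:noise}
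A query at $x$ returns $\nabla f(x)+\xi$, where, given the past, $\xi$ is drawn from a distribution $P_x$ that depends only on $x$. For some $\sigma\ge0$ and $\alpha\in(1,2]$, every $P_x$ satisfies $\E\xi=0$ and $\E\|\xi\|^\alpha\le\sigma^\alpha$.
\end{assumption}

We write $\nu=1-1/\alpha\in(0,1/2]$. Under Assumption~\ref{as:noise} alone, no method can adapt to both $\sigma$ and $R$, because rare one-sided errors can hide the location of the minimizer (see \cite{attia,khaled,price} and Proposition~\ref{prop:impossible}). One case of our main theorem therefore uses the following condition, which involves no scale.

\begin{assumption}[Balanced noise]\label{as:balanced}
For any finitely many points $w_t$ and vectors $p_t$, independent draws $\xi_t\sim P_{w_t}$ satisfy $\Pr(\sum_t\ip{\xi_t}{p_t}\ge0)\ge1/3$.
\end{assumption}

Exact gradients satisfy this condition. So does symmetric noise, such as Gaussian or Student noise with a point-dependent scale, for which the probability is at least $1/2$. So does centered log-concave noise: the sum is then centered and log-concave, and the probability is at least $1/e$ \cite{lovasz}.

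\section{Convergence result of Rank Clipping with a known radius}
In this section the method receives a radius $D>0$. Let $\B=\{x:\|x-x_0\|\le D\}$, and let $\Pi$ be the projection onto $\B$. A \emph{batch} is a set of $k$ queries at one point, where $k$ depends only on the desired confidence.

\subsection{Connection between Rank Clipping and the tuned threshold}
Suppose that we draw batches at $w_1,\dots,w_N$, and list the samples in order as $g_1,\dots,g_{Nk}$. Let $c_m$ be the $k$-th largest of $\|g_1\|,\dots,\|g_{m-1}\|$, with $c_m=0$ for $m\le k$. Rank Clipping returns
\begin{equation}\label{eq:clip}
\tilde g_t=\frac1k\sum_{m=(t-1)k+1}^{tk}\min\left\{1,\frac{c_m}{\|g_m\|}\right\}g_m .
\end{equation}
We call a sequence \emph{predictable} if its $t$-th term is determined before batch $t$ is drawn. In the next proposition, $\tau$ is the threshold that one would choose knowing $\sigma$ and $\alpha$. It appears only in the analysis.

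\begin{proposition}\label{prop:clip}
Let Assumption~\ref{as:noise} hold, and let $w_t$ and $p_t$ be predictable with $\|p_t\|\le1$. For $j\ge1$, put $\tau=e^{j+1}\sigma N^{1/\alpha}$, $H=\tau+\max_t\|\nabla f(w_t)\|$, and $\varepsilon_t=\tilde g_t-\nabla f(w_t)$. With probability at least $1-2e^{-jk}$,
\[
\Big(\sum_{t=1}^N\|\varepsilon_t\|^2\Big)^{1/2}\le4H
\qquad\text{and}\qquad
\max_{t\le N}\sum_{i=1}^t\ip{\varepsilon_i}{p_i}\le4H .
\]
\end{proposition}

\begin{proof}
Let $t(m)$ be the batch of sample $m$ and $\xi_m$ its noise. Call $m$ an outlier if $\|\xi_m\|>\tau$. Set $\zeta_m=0$ for outliers and $\zeta_m=\xi_m$ otherwise. We first show that, with the stated probability,
\begin{equation}\label{eq:event}
\#\{\text{outliers}\}<k,\qquad \sum_m\|\zeta_m\|^2\le k\tau^2,\qquad \max_l\sum_{m\le l}\ip{\zeta_m}{p_{t(m)}}\le k\tau .
\end{equation}
This is trivial if $\sigma=0$. Otherwise put $\mu=j+1$ and
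\[
Z_m=(\|\xi_m\|/\tau)^\alpha,\qquad X_m=\min\{1,\|\xi_m\|^2/\tau^2\},\qquad Y_m=\ip{\zeta_m}{p_{t(m)}}/\tau .
\]
The following expectations are conditional on the earlier samples. We have $\E Z_m\le e^{-\mu}/N$ and $X_m\le Z_m$. Since $\xi_m$ is centered, $\E Y_m\le\E[Z_m\mathbf 1_{Z_m>1}]$. Also $\E Y_m^2\le\E[Z_m\mathbf 1_{Z_m\le1}]$. From $e^{\mu X_m}\le1+e^\mu X_m$ and $e^{\mu Y_m}\le1+\mu Y_m+e^\mu Y_m^2$, both exponentials have expectation at most $1+1/N$. By Ville's inequality, the partial sums of either sequence reach $k$ with probability at most $(1+1/N)^{Nk}e^{-\mu k}\le e^{-jk}$. This proves \eqref{eq:event}.

Assume \eqref{eq:event}. Only outliers can have $\|g_m\|>H$, so $c_m\le H$ for all $m$. Write the $m$-th clipped sample as $\nabla f(w_{t(m)})+\zeta_m+e_m$. For an outlier, $\|e_m\|\le2H$. For any other sample, $\|e_m\|=(\|g_m\|-c_m)_+$.

Let $\Sigma_m$ be the sum of the $k$ largest numbers among $\min\{\|g_l\|,H\}$, $l\le m$, padded with zeros. Since $c_m\le H$,
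\[
\Sigma_m-\Sigma_{m-1}=(\min\{\|g_m\|,H\}-c_m)_+ .
\]
Hence the non-outliers contribute at most $\Sigma_{Nk}\le kH$ in total, and $\sum_m\|e_m\|\le3kH$. Taking batch averages gives $\varepsilon_t=\bar\zeta_t+\bar e_t$, where $\sum_t\|\bar e_t\|\le3H$, $\sum_t\|\bar\zeta_t\|^2\le\tau^2$, and $\sum_{i\le t}\ip{\bar\zeta_i}{p_i}\le\tau$. Both claims follow.
\end{proof}

\subsection{Convergence analysis under $(L_0,L_1)$-smoothness}
Alg.~\ref{alg:fixed} feeds the clipped gradients to an accelerated method and restarts it in epochs. Each epoch discards the old thresholds and stepsizes, so large early gradients are forgotten. In an epoch of length $N$, the iterates move by $\mathcal{O}(D/N)$ per step. Thus Assumption~\ref{as:smooth} applies to consecutive iterates once $N\ge CL_1D$, although $L_1$ is never estimated.

\begin{algorithm}[t]
\caption{Accelerated Rank Clipping with radius $D$}\label{alg:fixed}
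\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, radius $D$, query budget $T$, and failure probability $\delta$.
\State $k\gets\lceil50\log(8/\delta)\rceil$ and $S\gets\lfloor T/k\rfloor$. If $S<2$, \Return $x_0$.
\State $J\gets\lceil2\log_2S\rceil$ and $n\gets\lfloor S/(8J)\rfloor$. If $n=0$, \Return $x_0$.
\State $\hat x\gets$ the output of Alg.~\ref{alg:warm}.
\For{$j=J,J-1,\dots,1$}
\State $N\gets N_j:=n+\lfloor S/2^{j+2}\rfloor$, $w_0\gets\hat x$, $\tilde g_0\gets0$, $V_0\gets0$, and $A_0\gets1$.
\For{$t=1,\dots,N$}
\State $A_t\gets16^{t/N}$, $a_t\gets A_t-A_{t-1}$, and $q_t\gets a_t\tilde g_{t-1}+\sum_{i=1}^{t-1}a_i\tilde g_i$.
\State $z_t\gets x_0-Dq_t/\max\{V_{t-1},\|q_t\|\}$ and $w_t\gets(A_{t-1}w_{t-1}+a_tz_t)/A_t$.
\State Draw a batch at $w_t$ and compute $\tilde g_t$ by \eqref{eq:clip}, using only samples of this epoch.
\State $V_t\gets(V_{t-1}^2+a_t^2\|\tilde g_t-\tilde g_{t-1}\|^2)^{1/2}$.
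\EndFor
\State $\hat x\gets w_N$.
\EndFor
\State \Return $\hat x$.
\end{algorithmic}
\end{algorithm}

The epochs can remove a polynomially large initial error, but not an exponentially large one. Alg.~\ref{alg:warm} handles the latter. It uses the \emph{median} $m(x)$ of a fresh batch at $x$: among all balls centered at a sample and containing more than $k/2$ samples, take a smallest one and return its center. If a median that Alg.~\ref{alg:warm} must normalize is zero, it returns the current query point at once.

\begin{algorithm}[t]
\caption{Warm start}\label{alg:warm}
\begin{algorithmic}[1]
\State $p_0\gets x_0$, $r\gets D/n$, and $A_0\gets0$.
\For{$t=0,\dots,n-1$}
\State $m_t\gets m(p_t)$ and $p_{t+1}\gets\Pi\big(p_t-\tfrac{D}{\sqrt n}\,m_t/\|m_t\|\big)$.
\EndFor
\State Set both $v_0$ and $z_0$ to the point $p_t$ with the smallest $\|m_t\|$.
\For{$i=1,\dots,n$}
\State $(y^-,y^+)\gets(v_{i-1},z_{i-1})$.
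\For{$J$ repetitions}
\State $y\gets(y^-+y^+)/2$. If $\ip{m(y)}{z_{i-1}-v_{i-1}}>0$, set $y^+\gets y$; otherwise set $y^-\gets y$.
\EndFor
\State $y_i\gets y^+$, $h_i\gets m(y_i)$, and $M_i\gets\|h_i\|$.
\State Let $a_i>0$ solve $a_i^2M_i=r(A_{i-1}+a_i)$, and set $A_i\gets A_{i-1}+a_i$.
\State $z_i\gets y_i-rh_i/M_i$ and $v_i\gets\Pi(v_{i-1}-a_ih_i)$.
\EndFor
\State \Return the point $y_i$ with the smallest $M_i$.
\end{algorithmic}
\end{algorithm}

The warm start uses at most $n(J+2)\le S/4$ batches, and the epochs use at most $3S/8$. The following theorem is proved in Sec.~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:smooth} and \ref{as:noise} hold, let $D\ge R$ and $\delta\in(0,1)$, and put $\kappa_0=\log(2/\delta)$. If $T\ge C\kappa_0(1+L_1D)\log(2+L_1D)$, then with probability at least $1-\delta$, the output of Alg.~\ref{alg:fixed} satisfies
\[
f(\hat x)-f^\star\le C\left(L_0D^2\Big(\frac{\kappa_0}{T}\Big)^2+\sigma D\Big(\frac{\kappa_0}{T}\Big)^{1-1/\alpha}\right).
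\]
\end{theorem}

\section{Making Rank Clipping parameter-free}
The radius is the only problem-specific input of Alg.~\ref{alg:fixed}. We now remove it.

\subsection{Radius search}
After running Alg.~\ref{alg:fixed}, keep the points $w_t$ and weights $a_t$ of its last epoch, whose length is $N_1$. A \emph{replay} draws one fresh, unclipped sample $g_t$ at each $w_t$ and computes
\begin{equation}\label{eq:psi}
\Psi=\max_{\|v-x_0\|\le D/2}\sum_ta_t\ip{g_t}{w_t-v}
=\sum_ta_t\ip{g_t}{w_t-x_0}+\frac D2\Big\|\sum_ta_tg_t\Big\| .
\end{equation}
Convexity gives $\ip{\nabla f(w_t)}{w_t-x^\star}\ge0$. A negative $\Psi$ is therefore evidence that $R>D/2$. We perform $k$ replays and \emph{reject} $D$ if at least $4k/5$ of them give $\Psi<-\lambda D$. The margin $\lambda$ is set in one of two ways:
\begin{itemize}
\item[(A)] Assumption~\ref{as:balanced} holds, and $\lambda=0$.
\item[(B)] A pair $(\sigma,\alpha)$ satisfying Assumption~\ref{as:noise} is known, and $\lambda=360\sigma N_1^{-\nu}$.
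\end{itemize}
A \emph{trial} is a run of Alg.~\ref{alg:fixed} followed by this test. If the run returns in line 2 or 3, the trial does not reject. The replays cost $N_1\le3S/16$ batches, so a trial stays within the budget given to Alg.~\ref{alg:fixed}.

Alg.~\ref{alg:search} bisects over the exponent of the radius, following the search pattern of Carmon and Hinder \cite{carmon}. Its input $r_0>0$ is an arbitrary smallest radius, which can be taken extremely small.

\begin{algorithm}[t]
\caption{Parameter-free Rank Clipping}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, query budget $T$, failure probability $\delta$, and any $r_0>0$.
\For{$b=2,4,8,\dots$}
\State Every trial in this round starts at $x_0$, with budget $\lfloor T/(2b)\rfloor$ and failure probability $\delta/(2b)$.
\State $(i^-,i^+)\gets(-1,2^b-1)$. Run a trial with $D=2^{i^+}r_0$.
\If{the trial does not reject}
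\While{$i^+-i^->1$}
\State $i\gets(i^-+i^+)/2$. Run a trial with $D=2^ir_0$.
\State If it rejects, set $i^-\gets i$; otherwise set $i^+\gets i$.
\EndWhile
\State \Return the output $\hat x$ of this round's trial with $D=2^{i^+}r_0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis of Parameter-free Rank Clipping}
Our main theorem is proved in Sec.~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and \ref{as:noise} hold, together with (A) or (B). For $r_0>0$ and $\delta\in(0,1)$, put
\[
R_0=\max\{R,r_0\},\qquad \iota=2\log_2\log_2(4+4R/r_0),\qquad \kappa=\iota\log(\iota/\delta).
\]
Alg.~\ref{alg:search} makes at most $T$ queries. If $T\ge C\kappa(1+L_1R_0)\log(2+L_1R_0)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
f(\hat x)-f^\star\le C\left(L_0R_0^2\Big(\frac\kappa T\Big)^2+\sigma R_0\Big(\frac\kappa T\Big)^{1-1/\alpha}\right).
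\end{equation}
\end{theorem}

In particular, accuracy $\epsilon$ is reached with $\mathcal{O}(\kappa\,\mathcal N(R_0))$ queries, where
\[
\mathcal N(\rho)=\sqrt{\frac{L_0\rho^2}{\epsilon}}+(1+L_1\rho)\log(2+L_1\rho)+\Big(\frac{C\sigma\rho}{\epsilon}\Big)^{\alpha/(\alpha-1)} .
\]

\begin{table}[t]
\centering\small
\caption{Queries needed for accuracy $\epsilon$ on convex $(L_0,L_1)$-smooth problems. The first row shows only the leading term and also assumes $L$-smoothness.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Complexity & Noise & Must know\\
\midrule
Inexact Polyak \cite{takezawa} & $\mathcal{O}((L_0R^2+f^\star-l^\star)^2/\epsilon^2)$ & none & $l^\star$\\
NGM-RA \cite{okazaki} & $\tilde{\mathcal{O}}(L_0R^2/\epsilon+(L_1R)^2)$ & none & nothing\\
Accelerated GRAAL \cite{borodich} & $\tilde{\mathcal{O}}(\sqrt{L_0R^2/\epsilon}+(L_1R)^3)$ & none & nothing\\
Rudomanov et al.\ \cite{everest1} & $\mathcal{O}(\mathcal N(R))$ with $\sigma=0$ & none & $L_0,L_1,R$\\
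\midrule
Theorem~\ref{thm:fixed} & $\mathcal{O}(\kappa_0\,\mathcal N(D))$ & heavy-tailed & $D\ge R$\\
Theorem~\ref{thm:main} (B) & $\mathcal{O}(\kappa\,\mathcal N(R_0))$ & heavy-tailed & $\sigma,\alpha$\\
Theorem~\ref{thm:main} (A) & $\mathcal{O}(\kappa\,\mathcal N(R_0))$ & heavy-tailed, balanced & nothing\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison with Inexact Polyak Stepsize:}
Exact gradients fall under (A) with $\sigma=0$. The method is then deterministic, so \eqref{eq:main} holds surely with $\delta=1/2$. The rate improves from $1/\sqrt T$ to $1/T^2$, and $L$-smoothness, loss values, and $l^\star$ are no longer needed. The requirement on $T$ is nearly linear in $L_1R$, whereas Theorem~\ref{thm:source} does not improve on the trivial bound $\mathcal{O}(LR^2)$ until $T$ exceeds $(L_1R)^2$. Under finite-variance noise, \eqref{eq:main} still gives the order $1/\sqrt T$ that Theorem~\ref{thm:source} gives without noise.

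\paragraph{Comparison with later work:}
Table~\ref{tab} summarizes the bounds. Theorem~\ref{thm:fixed} recovers the tuned upper bound of Theorem~\ref{thm:everest} without knowing $L_0$ or $L_1$, and extends it to noise of unknown level and tail index. The advance of Theorem~\ref{thm:main} over existing parameter-free methods is its tolerance of noise. For $\sigma=0$, we do not claim an improvement over accelerated methods designed for exact oracles \cite{borodich,longtails}.

\paragraph{Optimality:}
Under Assumptions~\ref{as:smooth} and \ref{as:noise}, the first two terms of $\mathcal N$ match Theorem~\ref{thm:everest} up to the factor $\log(2+L_1R)$. The noise term of Theorem~\ref{thm:fixed} is optimal, including its dependence on $\delta$ (Proposition~\ref{prop:lower}). Not knowing $R$ replaces $\kappa_0$ by $\kappa$, which does not depend on $T$ or $\epsilon$. Theorem~\ref{thm:main} fails for every method if both (A) and (B) are dropped (Proposition~\ref{prop:impossible}). We do not claim that the noise exponent is optimal within the smaller class of balanced noise when $\alpha<2$.

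\section{Related work}
\paragraph{Gradient clipping:}
Convex $(L_0,L_1)$-smooth problems with exact gradients are studied in \cite{koloskova,gorbunov,vankov,tyurin,everest1}. The closest stochastic results are those of Gaash et al.\ \cite{gaash} on clipped SGD, El Bakkali El Kadi and Gorbunov \cite{elkadi} on acceleration with heavy tails, and Rudomanov et al.\ \cite{everest4} on optimal complexity with sub-Gaussian noise. The last paper also treats symmetric noise through medians. Clipping at the running maximum, which is the case $k=1$ of \eqref{eq:clip}, and its telescoping analysis are due to Cutkosky \cite{hints}. Thresholds based on empirical quantiles appear in robust mean estimation \cite{lugosi} and optimization \cite{merad}. Proposition~\ref{prop:clip} extends the telescoping argument to rank $k$ and allows the noise distribution to change with the iterate.

\paragraph{Parameter-free methods:}
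Carmon and Hinder \cite{carmon} adapt to an unknown distance in stochastic convex optimization. Kreisler et al.\ \cite{kreisler} do so with acceleration for $L$-smooth losses and light-tailed noise, and Zhang and Cutkosky \cite{zhangcutkosky} do so for heavy tails with known moment bounds. Liu \cite{liu} shows that AdaGrad on a bounded domain adapts to heavy tails in expectation. Limits of adaptivity are established in \cite{attia,khaled,price}.

\paragraph{Techniques used here:}
Our epochs use the known combination of iterate averaging and optimistic online learning \cite{anytime,kavis,joulani}. Deducing vector concentration from a regret bound is an idea of Rakhlin and Sridharan \cite{rakhlin}. The median is that of \cite{nemirovski,hsu}. The warm start consists of normalized gradient descent followed by an accelerated method with a segment search, both analyzed under $(L_0,L_1)$-smoothness in \cite{vankov}. Its bisection and counting argument adapt those of \cite{everest1}. Our version needs neither smoothness constant and tolerates gradient errors of unknown size.

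\section{Conclusion}
We showed that clipping can be made parameter-free under $(L_0,L_1)$-smoothness and heavy-tailed noise together, at nearly the optimal complexity. Rank Clipping supplies the threshold, and a vote on a convexity certificate supplies the radius. The results are theoretical: the constants are large, and we report no experiments. We have not determined whether the logarithm in the $L_1R$ term, or the factor $\kappa$ on the noise-free terms, can be removed in this setting.

\appendix
\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
We allow $D<R$ in this section, because the radius search needs that case. Let $u$ minimize $f$ over $\B$, fix any $\bar R\ge\max\{D,R\}$, and put
\[
\Gamma=f(u)-f^\star,\qquad G_u=\|\nabla f(u)\|,\qquad \theta=\frac D{\bar R}\le1,\qquad
\epsilon_S=\frac{L_0\bar R^2}{S^2}+\frac{\sigma\bar R}{S^{\nu}} .
\]
Whatever the oracle returns, all iterates lie within distance $2D$ of $x_0$. Indeed, in Alg.~\ref{alg:warm} we have $p_t,v_i\in\B$ and, by induction, $\|z_i-x_0\|\le D+ir\le2D$. The epochs only take convex combinations with points of $\B$.

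The first two lemmas are standard, and we prove them for completeness.

\begin{lemma}\label{lem:smooth}
Let Assumption~\ref{as:smooth} hold. Put $\ell(x)=L_0+L_1\|\nabla f(x)\|$, and let $r>0$ satisfy $L_1r\le1$.
\begin{itemize}
\item[(a)] $\|\nabla f(y)\|\le2^{\lceil\|y-x\|/r\rceil}(\|\nabla f(x)\|+L_0r)$ for all $x,y$.
\item[(b)] $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac{\ell(x)}2\|y-x\|^2$ if $L_1\|y-x\|\le1$.
\item[(c)] $\|\nabla f(x)\|\le2(f(x)-f^\star)/r+L_0r$ for all $x$.
\item[(d)] $\|\nabla f(x)-\nabla f(y)\|^2\le2\ell(x)\big(f(x)-f(y)-\ip{\nabla f(y)}{x-y}\big)$ if $L_1\|y-x\|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
The quantity $\|\nabla f\|+L_0r$ at most doubles over distance $r$, which gives (a). Integrating Assumption~\ref{as:smooth} gives (b). Applying (b) to a step of length $r$ along $-\nabla f(x)$ gives $f^\star\le f(x)-r\|\nabla f(x)\|/2+L_0r^2/2$, which is (c). For (d), let $w=x-(\nabla f(x)-\nabla f(y))/\ell(x)$, so that $\|w-x\|\le\|y-x\|$. Bound $f(w)$ from above by (b) at $x$ and from below by convexity at $y$, and rearrange.
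\end{proof}

\begin{lemma}\label{lem:regret}
For any vectors $l_t,h_t$, define $s_t=\sum_{i\le t}l_i$, $V_t^2=\sum_{i\le t}\|l_i-h_i\|^2$, $q_t=s_{t-1}+h_t$, and $y_t=q_t/\max\{V_{t-1},\|q_t\|\}$. Then $\|s_t\|\le\sum_{i\le t}\ip{l_i}{y_i}+6V_t$ for all $t$.
\end{lemma}

\begin{proof}
Let $\phi_V(q)=\max_{\|y\|\le1}\{\ip qy-V\|y\|^2/2\}$. This function is convex and $1$-Lipschitz in $q$, and $(1/V)$-smooth if $V>0$. It is nonincreasing in $V$ and at least $\|q\|-V/2$. The vector $y_i$ is a subgradient of $\phi_{V_{i-1}}$ at $q_i$. Put $d_i=\|l_i-h_i\|$ and $\mu_i=\min\{2d_i,d_i^2/(2V_{i-1})\}$, with $\mu_i=2d_i$ if $V_{i-1}=0$. Then
\[
\phi_{V_i}(s_i)\le\phi_{V_{i-1}}(q_i)+\ip{y_i}{l_i-h_i}+\mu_i\le\phi_{V_{i-1}}(s_{i-1})+\ip{y_i}{l_i}+\mu_i .
\]
Moreover, $\mu_iV_i\le\mu_i(V_{i-1}+d_i)\le\frac52d_i^2\le5V_i(V_i-V_{i-1})$. Hence $\sum_{i\le t}\mu_i\le5V_t$, and summing over $i$ proves the claim.
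\end{proof}

\begin{lemma}[Warm start]\label{lem:warm}
Put $s=1+L_1D$. Suppose that $n\ge10^4s$ and that every median is within distance $\beta$ of the true gradient. Then the output $y$ of Alg.~\ref{alg:warm} satisfies $f(y)-f(u)\le303nD\gamma$, where $\gamma=G_u+L_0D+\beta$.
\end{lemma}

\begin{proof}
By convexity, $f(y)-f(u)\le3D\|\nabla f(y)\|$. It is therefore enough to show that the median at the output has norm at most $100n\gamma$. This is clear if the algorithm stops at a zero median. Suppose otherwise, and assume for a contradiction that $M_i>100n\gamma$ for all $i$. Equivalently,
\begin{equation}\label{eq:large}
D\gamma<rM_i/100\qquad(1\le i\le n).
\end{equation}

\textbf{The first loop:}
Let $e_t=m_t/\|m_t\|$. Summing
\[
\|p_{t+1}-u\|^2\le\|p_t-u\|^2-\tfrac{2D}{\sqrt n}\ip{e_t}{p_t-u}+\tfrac{D^2}n
\]
shows that $\ip{e_t}{p_t-u}\le D/\sqrt n$ for some $t$. For this $t$, put $p=u+2De_t/\sqrt n$, so that $\|p_t-p\|\le4D$. By monotonicity of $\nabla f$,
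\[
-\tfrac{D}{\sqrt n}\|m_t\|\ge\ip{m_t}{p_t-p}\ge\ip{\nabla f(p)}{p_t-p}-4D\beta\ge-4D(\|\nabla f(p)\|+\beta).
\]
Lemma~\ref{lem:smooth}(a), with length $D/s$, gives $\|\nabla f(p)\|+\beta\le2\cdot4^{s/\sqrt n}\gamma$. The point $y_1=v_0$ has the smallest median norm of the first loop, and two medians at one point differ by at most $2\beta$. Hence
\begin{equation}\label{eq:M1}
M_1\le10\sqrt n\,4^{s/\sqrt n}\gamma .
\end{equation}

\textbf{One iteration of the second loop:}
By \eqref{eq:large}, $\|\nabla f(y_i)\|\le2M_i$ and $\ell(y_i)\le2sM_i/D$. We claim that
\begin{align}
f(z_i)&\le f(y_i)-rM_i+r\beta+\tfrac snrM_i,\label{eq:w1}\\
f(y_i)&\le f(z_{i-1})+3D\beta,\label{eq:w2}\\
\ip{\nabla f(y_i)}{y_i-v_{i-1}}&\le3D\beta+18\tfrac snrM_i.\label{eq:w3}
\end{align}
Inequality \eqref{eq:w1} follows from Lemma~\ref{lem:smooth}(b). For \eqref{eq:w2}, either $y_i=z_{i-1}$, or the bisection drew a median at $y_i$ whose inner product with $z_{i-1}-y_i$ is nonnegative. In the latter case, convexity and $\|z_{i-1}-y_i\|\le3D$ give the claim.

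For \eqref{eq:w3}, note that $2^J\ge n^2$, so the final bisection interval has length $\|y_i-y^-\|\le3r/n$. If $y^-$ was never updated, the left side is at most $6rM_i/n$. Otherwise, the median $m^-$ drawn at $y^-$ satisfies $\ip{m^-}{y_i-v_{i-1}}\le0$. The left side is then at most $3D\|\nabla f(y_i)-m^-\|\le3D(\beta+3\ell(y_i)r/n)$, which proves \eqref{eq:w3}.

Let $b_i=a_iM_i$, so that $b_i^2=A_irM_i$. Nonexpansiveness of $\Pi$ and convexity give
\[
\tfrac12\|v_i-u\|^2-\tfrac12\|v_{i-1}-u\|^2
\le a_i\big(f(u)-f(y_i)+\ip{\nabla f(y_i)}{y_i-v_{i-1}}+2D\beta\big)+\tfrac12b_i^2 .
\]
Define $\Phi_i=A_i(f(z_i)-f(u))+\frac12\|v_i-u\|^2$. Combining the last display with \eqref{eq:w1}--\eqref{eq:w3}, and then using \eqref{eq:large}, we get
\[
\Phi_i-\Phi_{i-1}\le A_i\big(-rM_i+6D\beta+19\tfrac snrM_i\big)+\tfrac12b_i^2\le-\tfrac14b_i^2 .
\]

\textbf{Summing the iterations:}
We have $\Phi_0\le2D^2$. By convexity at $u$ and \eqref{eq:large}, $\Phi_n\ge-3DG_uA_n\ge-0.03b_n^2$. Thus $\sum_ib_i^2\le10D^2$. It follows that $A_n=b_n^2/(rM_n)\le D/(10\gamma)$. Since $A_1=r/M_1$, \eqref{eq:M1} gives $A_n/A_1\le n^{3/2}4^{s/\sqrt n}$.

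On the other hand, $\log(A_i/A_{i-1})\ge a_i/A_i=r/b_i$ for $i\ge2$, and $r/b_1=1$. Jensen's inequality gives $\sum_ir/b_i\ge rn^{3/2}(\sum_ib_i^2)^{-1/2}\ge\sqrt{n/10}$. Therefore
\[
\sqrt{n/10}-1\le\tfrac32\log n+\tfrac{s}{\sqrt n}\log4 .
\]
This is false for $n\ge10^4s\ge10^4$.
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
There is an absolute constant $K$ with the following property. Consider epoch $j$, of length $N\ge KL_1\bar R$. Put $F_t=f(w_t)-f(u)$ and $\Delta=\max\{F_0,0\}$. Given the past, with probability at least $1-4e^{-jk}$ there is a number $E\ge0$ such that, for all $t\le N$ and $v\in\B$,
\begin{align}
\sum_{i=1}^ta_i\ip{\nabla f(w_i)}{w_i-v}&\le F_0+\sum_{i=1}^ta_iF_i-A_tF_t+E,\label{eq:star}\\
F_t&\le(\Delta+E)/A_t,\label{eq:F}\\
E&\le\frac{\Delta+\theta\Gamma}{100}+C\theta\Big(\frac{L_0\bar R^2}{N^2}+\frac{e^j\sigma\bar R}{N^\nu}\Big).\label{eq:E}
\end{align}
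\end{lemma}

\begin{proof}
Write $\nabla_t=\nabla f(w_t)$ and $\varepsilon_t=\tilde g_t-\nabla_t$ for $0\le t\le N$. Put $G=\max_{0\le t\le N}\|\nabla_t\|$, $H=G+e^{j+1}\sigma N^{1/\alpha}$, and $W_t^2=\sum_{i=1}^t\|\nabla_i-\nabla_{i-1}\|^2$. We have $a_t/A_t\le3/N$, and hence $a_t\le48/N$ and $\|w_t-w_{t-1}\|\le9D/N$. For $K\ge9$, Lemma~\ref{lem:smooth}(d) applies to consecutive iterates.

\textbf{The noise:}
Let $y'_t$ be the vectors of Lemma~\ref{lem:regret} for $l_t=a_t\varepsilon_t$ and $h_t=0$. They are predictable. Apply Proposition~\ref{prop:clip} twice, with $p_t=Na_t(x_0-z_t)/(48D)$ and with $p_t=Na_ty'_t/48$. Together with Lemma~\ref{lem:regret}, this shows that with probability at least $1-4e^{-jk}$, for all $t$,
\[
\sum_{i=1}^t\|\varepsilon_i\|^2\le16H^2,\qquad
\sum_{i=1}^ta_i\ip{\varepsilon_i}{x_0-z_i}\le\frac{CDH}N,\qquad
\Big\|\sum_{i=1}^ta_i\varepsilon_i\Big\|\le\frac{CH}N .
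\]
We work on this event. Since $\|\varepsilon_0\|\le G$, the triangle inequality gives $V_t\le48(W_t+9H)/N$. Lemma~\ref{lem:regret} with $l_t=a_t\tilde g_t$ and $h_t=a_t\tilde g_{t-1}$ gives $\sum_{i\le t}a_i\ip{\tilde g_i}{z_i-v}\le6DV_t$ for every $v\in\B$. Hence
\begin{equation}\label{eq:reg}
\sum_{i=1}^ta_i\ip{\nabla_i}{z_i-v}\le\frac{CD}N(W_t+H).
\end{equation}

\textbf{The averaging:}
We have $a_i(w_i-z_i)=A_{i-1}(w_{i-1}-w_i)$ and $A_{i-1}\ge1$. Lemma~\ref{lem:smooth}(d) therefore gives
\begin{align*}
\sum_{i=1}^ta_i\ip{\nabla_i}{w_i-z_i}
&\le\sum_{i=1}^tA_{i-1}(F_{i-1}-F_i)-\frac{W_t^2}{2(L_0+L_1G)}\\
&=F_0+\sum_{i=1}^ta_iF_i-A_tF_t-\frac{W_t^2}{2(L_0+L_1G)} .
\end{align*}
Add \eqref{eq:reg}. The terms involving $W_t$ total at most $C(L_0+L_1G)D^2/N^2$. Since $L_1D\le N$, we obtain \eqref{eq:star} with
\[
E=\frac{C_1D}N\Big(H+\frac{L_0D}N\Big),
\]
where $C_1\ge1$ is an absolute constant independent of $K$. For $v=u$, the left side of \eqref{eq:star} is at least $\sum_{i\le t}a_iF_i$ by convexity. This proves \eqref{eq:F}.

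\textbf{The largest gradient:}
Set $K=202C_1$. Lemma~\ref{lem:smooth}(c) with $r=K\bar R/N$, together with \eqref{eq:F}, gives $G\le2(\Gamma+\Delta+E)/r+L_0r$. Substituting this into the definition of $E$ yields
\[
E\le\frac{\theta(\Gamma+\Delta+E)}{101}+C\theta\Big(\frac{L_0\bar R^2}{N^2}+\frac{e^j\sigma\bar R}{N^\nu}\Big).
\]
Since $\theta\le1$, rearranging gives \eqref{eq:E}.
\end{proof}

\begin{lemma}[One run]\label{lem:run}
There are absolute constants $C_0,C_2$ with the following property. Suppose that
\begin{equation}\label{eq:burn}
S\ge C_0(1+L_1\bar R)\log(2+L_1\bar R),
\end{equation}
and put $U=\theta(\Gamma+C_2\epsilon_S)$. With probability at least $1-6e^{-k}$, we have $f(\hat x)-f^\star\le2\Gamma+C_2\epsilon_S$, and the last epoch satisfies
\begin{equation}\label{eq:cert}
\max_{v\in\B}\sum_ta_t\ip{\nabla f(w_t)}{w_t-v}\le U,\qquad \min_tf(w_t)\ge f(u)-\frac U{15}.
\end{equation}
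\end{lemma}

\begin{proof}
For large $C_0$, \eqref{eq:burn} implies $n\ge\max\{10^4,K\}(1+L_1\bar R)$, so Lemmas~\ref{lem:warm} and \ref{lem:epoch} apply. It also makes $S$ larger than any prescribed absolute constant.

\textbf{The medians:}
Call a sample good if its noise has norm at most $\rho=30S^2\sigma$. If more than half of a batch is good, the ball defining the median has radius at most $2\rho$ and contains a good sample. The median then has error at most $\beta=3\rho$. By Markov's inequality, a sample is bad with probability at most $1/(30S^2)$. So at least half of a batch is bad with probability at most $2^k(30S^2)^{-k/2}\le(eS)^{-k}$. There are at most $S$ medians, and thus all have error at most $\beta$ with probability at least $1-e^{-k}$.

The events of Lemma~\ref{lem:epoch} fail with total probability at most $\sum_{j\ge1}4e^{-jk}\le5e^{-k}$. We assume from now on that none of these failures occurs.

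\textbf{The epochs:}
Let $\Delta_j$ and $E_j$ be the quantities $\Delta$ and $E$ of epoch $j$. Since $N_j\ge S/2^{j+2}$ and $e2^\nu\le4$, \eqref{eq:E} and \eqref{eq:F} give
\[
E_j\le\frac{\Delta_j+\theta\Gamma}{100}+C4^j\theta\epsilon_S,\qquad
\Delta_{j-1}\le\frac{\Delta_j}8+\frac{\theta\Gamma}{1600}+C4^j\theta\epsilon_S\quad(j\ge2).
\]
The first of these also holds for $j=1$. Unrolling the second, we obtain
\[
\Delta_1\le8^{1-J}\Delta_J+\theta\Gamma/1400+C\theta\epsilon_S .
\]

Let $w_0$ be the starting point of the last epoch, and put $\omega=G_u\operatorname{dist}(w_0,\B)$. Within any epoch, $\operatorname{dist}(w_t,\B)$ is at most its initial value divided by $A_t$. Since $2^J\ge S^2$, this fact and Lemma~\ref{lem:warm} give
\[
8^{1-J}\Delta_J+\omega\le\frac{CD(G_u+L_0D+S^2\sigma)}{S^5}+\frac{16DG_u}{S^8}\le\theta\Big(\frac\Gamma{200}+C\epsilon_S\Big).
\]
The last step uses that $S$ is large and that $DG_u\le\theta(2S\Gamma+L_0\bar R^2/S)$, which is Lemma~\ref{lem:smooth}(c) with $r=\bar R/S$. Combining these estimates and choosing $C_2$ large, we get
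\[
17(\Delta_1+E_1+\omega)\le17\theta(\Gamma/25+C\epsilon_S)\le U .
\]

\textbf{The last epoch:}
By \eqref{eq:F}, $F_t\le\Delta_1+E_1$ for all $t$. This gives $f(\hat x)-f^\star\le\Gamma+U\le2\Gamma+C_2\epsilon_S$. Optimality of $u$ implies $\ip{\nabla f(u)}{\Pi w_t-u}\ge0$, so
\[
F_t\ge\ip{\nabla f(u)}{w_t-\Pi w_t}\ge-\omega\ge-U/15 .
\]
Finally, $\sum_ta_t=15$. The right side of \eqref{eq:star} at $t=N_1$ is therefore at most $16(\Delta_1+E_1)+16\omega+E_1\le U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:run} with $\bar R=D$. Since $D\ge R$, we have $\Gamma=0$. The choice of $k$ gives $6e^{-k}\le\delta$, and the hypothesis on $T$ gives $S=\Omega(T/\kappa_0)$ and \eqref{eq:burn}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{lemma}[One trial]\label{lem:trial}
Assume (A) or (B), and fix $\bar R\ge R$. A trial with failure parameter $\delta$ satisfies both of the following with probability at least $1-\delta$.
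\begin{itemize}
\item[(i)] If it rejects, then $D<2R$.
\item[(ii)] If $D\le\bar R$, \eqref{eq:burn} holds, and it does not reject, then $f(\hat x)-f^\star\le C\epsilon_S$.
\end{itemize}
\end{lemma}

\begin{proof}
If the run returns in line 2 or 3, both statements are vacuous. Otherwise condition on the run. The replays are then independent, and so are the samples within each replay. Define
\[
P=\sum_ta_t\ip{\nabla f(w_t)}{w_t-x_0},\qquad Q=\sum_ta_t\nabla f(w_t),\qquad \bar\Psi=P+\tfrac D2\|Q\|,
\]
and put $\eta=D\sigma N_1^{-\nu}$. For independent centered vectors $X_t$, symmetrization and Jensen's inequality give
\[
\E\Big\|\sum_tX_t\Big\|\le2\,\E\Big(\sum_t\|X_t\|^2\Big)^{1/2}\le2\Big(\sum_t\E\|X_t\|^\alpha\Big)^{1/\alpha}.
\]
Apply this to both sums in \eqref{eq:psi}, using $a_t\le48/N_1$ and $\|w_t-x_0\|\le2D$. We obtain
\begin{equation}\label{eq:replay}
\E|\Psi-\bar\Psi|\le240\eta .
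\end{equation}

\textbf{Proof of (i):}
Suppose that $R\le D/2$. Taking $v=x^\star$ in \eqref{eq:psi} shows that $\Psi\ge\sum_ta_t\ip{\xi_t}{w_t-x^\star}$, where $\xi_t$ is the replay noise. The same argument without noise shows that $\bar\Psi\ge0$. Hence $\Pr(\Psi<-\lambda D)\le2/3$. In case (A) this follows from Assumption~\ref{as:balanced}, and in case (B) from \eqref{eq:replay} and Markov's inequality. By Hoeffding's inequality, the trial rejects with probability at most $\exp(-2k(2/15)^2)\le e^{-k/50}$. This argument does not need \eqref{eq:burn}, so it covers arbitrarily large $D$.

\textbf{Proof of (ii):}
Suppose that $D\le\bar R$ and that \eqref{eq:burn} holds, and work on the event of Lemma~\ref{lem:run}. By \eqref{eq:cert} and convexity,
\[
P+D\|Q\|\le U,\qquad
P+\bar R\|Q\|\ge\sum_ta_t\ip{\nabla f(w_t)}{w_t-x^\star}\ge15\Gamma-U .
\]
Thus $\bar R\|Q\|\ge15\Gamma-2U$, and
\[
\bar\Psi\le U-\tfrac D2\|Q\|\le2U-7\theta\Gamma=\theta(2C_2\epsilon_S-5\Gamma).
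\]
Since $N_1\ge S/8$, we have $\eta\le3\theta\epsilon_S$. So there is an absolute constant $C_3$ such that $\Gamma>C_3\epsilon_S$ implies $\bar\Psi<-2760\eta$.

If $\Gamma>C_3\epsilon_S$, then \eqref{eq:replay} and Markov's inequality show that each replay gives $\Psi<-360\eta\le-\lambda D$ with probability at least $9/10$. By Hoeffding's inequality, the trial rejects except with probability $e^{-k/50}$. If $\Gamma\le C_3\epsilon_S$, then Lemma~\ref{lem:run} already gives $f(\hat x)-f^\star\le C\epsilon_S$.

The total failure probability is at most $6e^{-k}+2e^{-k/50}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The search terminates, because a trial with zero budget does not reject. Each round has one opening trial, and the final round has $b$ further trials. Since $\sum_{b=2,4,8,\dots}1/(2b)=1/2$, along every execution the budgets sum to at most $T$ and the failure parameters sum to at most $\delta$. Apply Lemma~\ref{lem:trial} to each trial, conditionally on the past, with $\bar R=4R_0$. With probability at least $1-\delta$, (i) and (ii) hold for all trials. Assume this event.

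Let $b$ denote the final round. If $b>2$, the preceding round rejected the radius $2^{2^{b/2}-1}r_0$, so (i) gives $2^{2^{b/2}}<4R/r_0$. Hence $b\le\iota$, and this also holds when $b=2$. The trials of the final round therefore have $k=\mathcal{O}(\log(\iota/\delta))$. By the hypothesis on $T$, they have $S=\Omega(T/\kappa)$ and satisfy \eqref{eq:burn}.

At termination, $i^+=i^-+1$, and the returned point comes from a trial that did not reject $D=2^{i^+}r_0$. If $i^-=-1$, then $D=r_0$. Otherwise $D/2$ was rejected, and (i) gives $D<4R$. In both cases $D\le\bar R$. Now (ii) gives $f(\hat x)-f^\star\le C\epsilon_S$, which is \eqref{eq:main}.
\end{proof}

\section{Additional theoretical results}
The two statements below concern possibly randomized methods that see only stochastic gradients. They use the known rare-event construction \cite{nemirovski,attia,khaled,price}. We include them so that our optimality claims can be checked in the present model.

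Both proofs take $d=1$ and $x_0=0$. For $M\in\mathbb{R}$ and $p\in(0,1/2]$, let $\xi(M,p)$ equal $-M$ with probability $1-p$, and $M/p-M$ otherwise. We call the second outcome rare. This variable is centered, and $\E|\xi|^\alpha\le2|M|^\alpha p^{1-\alpha}$. Hence it satisfies Assumption~\ref{as:noise} with noise level $2|M|p^{-\nu}$.

\begin{proposition}\label{prop:lower}
Let $0<\epsilon\le\min\{L_0R^2/4,\sigma R/16\}$. Suppose that a method, which may know all the constants, reaches accuracy $\epsilon$ with probability at least $1-\delta$ within $T$ queries on every instance satisfying Assumptions~\ref{as:smooth} and \ref{as:noise} with initial distance $R$. Then
\[
T\ge\frac12\Big(\frac{\sigma R}{8\epsilon}\Big)^{\alpha/(\alpha-1)}\log\frac1{2\delta}.
\]
\end{proposition}

\begin{proof}
Let $\mu=4\epsilon/R^2\le L_0$ and $p=(8\epsilon/(\sigma R))^{1/\nu}\le1/2$. Consider $f_\pm(x)=\frac\mu2(x\pm R)^2$ with noise $\xi(\pm\mu R,p)$, whose level is $\sigma$. With probability at least $(1-p)^T\ge e^{-2pT}$, no rare outcome occurs, and both oracles answer $\mu x$ at every query $x$. Every point has error at least $2\epsilon$ for one of the two functions. So the method fails on one of them with probability at least $e^{-2pT}/2$, and this must be at most $\delta$.
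\end{proof}

\begin{proposition}\label{prop:impossible}
Fix $\alpha$, $r_0$, and $\delta=1/4$. No method that receives only these values, $x_0$, and $T$ satisfies the conclusion of Theorem~\ref{thm:main} under Assumptions~\ref{as:smooth} and \ref{as:noise} alone.
\end{proposition}

\begin{proof}
Suppose that such a method exists, and take $L_0=1$, $L_1=0$, and $M>0$. On $f(x)=(x-M)^2/2$ with exact gradients, \eqref{eq:main} forces $\hat x>M/2$ with probability at least $3/4$ for all large $T$.

Now take $f(x)=x^2/2$ with noise $\xi(M,1/(2T))$. With probability at least $1/2$, no rare outcome occurs, and the oracle answers exactly as in the first instance. The error then exceeds $M^2/8$ with overall probability at least $3/8>\delta$. But this instance has $R=0$ and noise level at most $3MT^\nu$, so the right side of \eqref{eq:main} is at most $C(r_0^2+Mr_0)$, uniformly in $T$. Choosing first $M$ and then $T$ large gives a contradiction.
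\end{proof}

\end{document}
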